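# Learnable Paths for Gradual Domain Adaptation: Optimal Length and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual domain adaptation (GDA) carries a classifier from a labeled source to an unlabeled target through intermediate domains. When these are missing, He et al. (2024) generate them on the Wasserstein geodesic, because it is the shortest path. Self-training also needs each generated domain to be learnable by the model being trained. We determine the exact worst-case cost of this requirement. First, the geodesic can violate it completely: any classification problem with well-separated classes is the midpoint of two linearly separable domains, even when optimal transport matches every label correctly. Second, keeping a fraction $c$ of the linear margin lengthens the path by the sharp factor $\sqrt{1-c^2}+c\arcsin c$, in every $p$-Wasserstein metric. One explicit rule that reads no labels attains this factor. At full margin, it moves each point along a semicircle in twice the feature dimension. Third, the doubling is necessary: in fewer dimensions, every continuous label-free generator destroys linear separability on some instance with at most six points.

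## 1 Introduction

A classifier trained on one distribution often fails on a distant one. GDA bridges the two with a sequence of unlabeled domains, and gradual self-training (Kumar et al., 2020) refits the classifier to its own predictions on each of them in turn.

Wang et al. (2022) and He et al. (2024) bound the target error in terms of the Wasserstein length of this sequence, and conclude that the best path is the geodesic. Their algorithm GOAT matches source and target features by optimal transport (OT) and moves each point along a straight line. Later analyses for graphs (Zeng et al., 2025) and learned flows (Huang et al., 2026) also judge a path by its consecutive distances. This criterion leaves something out.

**Observation 1.** Guarantees for self-training with hard labels require every intermediate domain to admit an accurate classifier (Kumar et al., 2020; Saberi et al., 2024).

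**Observation 2.** For generated domains, this cannot be an assumption about the data. The generator has to ensure it.

These observations lead to the following question.

> *If the source and the target are both learnable, are the domains generated between them learnable? If not, how short can a learnable path be, and can it be generated without labels?*

Our negative results hold in the case most favorable to GOAT, where the OT plan is unique and joins only points with equal labels. In that case one could simply copy labels along the plan, so any failure is due to the path. Write
$$\Lambda(c)=\sqrt{1-c^2}+c\arcsin c,\qquad 0<c\le1 .$$
This function increases from $1$ to $\pi/2$. Table 1 summarizes our results.

**Table 1.** Paths between two domains of margin $\gamma$ in $\mathbb R^d$.

| | Geodesic (He et al., 2024) | Our path | Lower bound |
|---|---|---|---|
| Guaranteed margin | none (Theorem 1) | $c\gamma$ | |
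| Length divided by $W_p$ | $1$ | $\Lambda(c)$ | $\Lambda(c)$ (Theorem 2) |
| Feature dimension | $d$ | $2d$ | $2d$ (Theorem 3) |
| Self-training error on Example 1, $d=2$ | at least $1/4$ | $0$ for $c=1$ | |

The resulting algorithm changes only the generation step of GOAT. It appends the coordinates $\sqrt{\tau(1-\tau)}\,(x-x')$ to the generated point $(1-\tau)x+\tau x'$.

## 2 Preliminaries

**Notation.** $\mathbb B^m$ is the closed Euclidean unit ball. For $m\ge d$, we identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subseteq\mathbb R^m$. We assume $d\ge2$ and $p\in[1,\infty]$ throughout.

### 2.1 Problem Setup

**Domains and classifiers.** A domain is a probability measure on $\mathbb B^m\times\{\pm1\}$. The source $\mu_0$ and the target $\mu_1$ have $m=d$. In any dimension, let
$$\mathcal H_R=\{x\mapsto\langle w,x\rangle+b:\ \|w\|\le R,\ b\in\mathbb R\}.$$
A domain *has margin* $\gamma$ if $Yh(X)\ge\gamma$ almost surely for some $h\in\mathcal H_1$.

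**Distances.** As in Kumar et al. (2020), the domains on a path have equal class proportions. The distance $W_p$ is the minimum of $\|X-X'\|_{L^p}$ over couplings with $Y=Y'$. It equals the joint Wasserstein distance of He et al. (2024), because changing a label costs at least the diameter of the ball.

**Definition 1 (Path).** A path is a $W_p$-continuous curve of domains $(\mu_t)_{t\in[0,1]}$. Its length is the supremum of $\sum_kW_p(\mu_{t_{k-1}},\mu_{t_k})$ over partitions of $[0,1]$. It has margin $\gamma$ if every $\mu_t$ does.

**Definition 2 (Exact Plan).** A plan is a random triple $(X,X',Y)$ with $(X,Y)\sim\mu_0$ and $(X',Y)\sim\mu_1$. It is *exact* if, for every $p$, the law of $(X,X')$ is the unique optimal coupling of the unlabeled marginals.

A plan is exact if, for some $D$, each source point has exactly one target support point within distance $D$, namely its partner. For an exact plan, GOAT follows the geodesic given by the laws of $((1-t)X+tX',Y)$.

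### 2.2 Gradual Self-Training

We use hard pseudo-labels and the ramp loss $\ell(a)=\min\{1,(1-a)_+\}$, following Kumar et al. (2020). Let $X_k$ be an input from the domain at time $k/T$. Starting from $h_0$, the algorithm computes
$$h_k\in\operatorname*{argmin}_{h\in\mathcal H_R}\ \mathbb E\,\ell\big(\operatorname{sign}(h_{k-1}(X_k))\,h(X_k)\big),\qquad k=1,\dots,T. \tag{1}$$
Ties are broken arbitrarily.

## 3 Theoretical Analyses

We first examine the geodesic, then find the optimal length of a learnable path, and finally find the dimension it requires. Appendix A contains the proofs.

### 3.1 Learnability along the Geodesic

**Theorem 1 (Geodesic Midpoints Are Arbitrary).** Let $0<\gamma<1$. Let $(\Xi,Y)$ be any domain in $\mathbb R^{d-1}$ with $\|\Xi\|^2\le1-\gamma^2$ whose class supports are more than $2\gamma$ apart. Then
$$X=(\gamma Y,\Xi),\qquad X'=(-\gamma Y,\Xi) \tag{2}$$
is an exact plan between two domains of margin $\gamma$, and the midpoint of their geodesic is $((0,\Xi),Y)$.

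Consequently, suppose that a function class attains zero ramp loss at the midpoint of every exact plan between domains of margin $1/10$. If its Rademacher complexity on these midpoints is at most $B/\sqrt n$ for all $n$, then $B\ge2^{d-1}/e$.

The bound $B/\sqrt n$ is the complexity assumption of He et al. (2024). A class that can follow every geodesic therefore needs exponentially large $B$, although linear models fit both endpoints. The shift (2) is the reversal of a shortcut feature, as in Colored MNIST (Arjovsky et al., 2019). It satisfies covariate shift, since $Y$ is a fixed function of $\Xi$.

**Example 1.** In (2), take $\gamma<1/4$ and $Y$ uniform. Let $\Xi=0$ when $Y=-1$, and let $\Xi$ be uniform on the sphere of radius $1/2$ when $Y=1$. Then $W_p(\mu_0,\mu_1)=2\gamma$. For $d=2$, each domain has three points.

**Proposition 1 (More Generated Domains Do Not Help).** Consider Example 1 with $d=2$. For every $R\ge1/\gamma$, $T\ge5R\gamma$ and $h_0\in\mathcal H_R$, gradual self-training along the geodesic misclassifies at least a quarter of the target.

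**Comparison with He et al. (2024).** Proposition 1 does not contradict their generalization bound. That bound is stated for soft pseudo-labels, and its length term hides a factor $R$, which makes it vacuous here. The proposition does show that minimizing length can select the wrong path: Section 4 reaches zero error from the same plan.

**Remarks on Related Phenomena.** Geodesics can destroy convexity of supports (Santambrogio and Wang, 2016) and functional inequalities (Gozlan et al., 2026). Mixup can make classes collide (Guo et al., 2019). No collision occurs here. Monotonicity of quadratic OT keeps the classes at least $\sqrt2\gamma$ apart, a fact also used in motion planning (Turpin et al., 2014). Theorem 1 shows that this separation is essentially the only structure that survives.

### 3.2 Optimal Length of a Learnable Path

Let $h,h'$ be source and target classifiers with weight vectors $u,v$. At the point $(1-\tau)x+\tau x'$, the classifier $(1-\tau)h+\tau h'$ takes the value
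$$(1-\tau)h(x)+\tau h'(x')-\tau(1-\tau)\langle u-v,x-x'\rangle .$$
The last term is what destroys the margin. Extra coordinates proportional to $x-x'$ allow a linear model to cancel it.

**Definition 3 (Arc Interpolation).** Fix $c\in(0,1]$. Let $\beta=(\beta_1,\beta_2):[0,1]\to\mathbb R^2$ be the following constant-speed curve in the upper half-plane. It starts at $(1,0)$, follows a tangent to the circle of radius $c$ about the origin, continues along that circle, and follows a tangent to $(-1,0)$. Its length is $2\Lambda(c)$. Define
$$A_t^c(x,x')=\Big(\frac{x+x'}2+\beta_1(t)\frac{x-x'}2,\ \ \beta_2(t)\frac{x-x'}2\Big)\in\mathbb R^{2d}.$$

**Lemma 1 (Transfer of Classifiers).** The following hold for all $x,x'\in\mathbb B^d$.

1. The curve $t\mapsto A_t^c(x,x')$ runs from $x$ to $x'$ inside $\mathbb B^{2d}$, at speed $\Lambda(c)\|x-x'\|$.
2. For each $t$ and all $h,h'\in\mathcal H_R$, there are $\lambda\in[0,1]$ and $g\in\mathcal H_{R/c}$, independent of $x,x'$, such that
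$$g(A_t^c(x,x'))=\lambda h(x)+(1-\lambda)h'(x').$$
3. For each $t$, a fixed linear map of norm at most $\sqrt{1+c^{-2}}$ sends $A_t^c(x,x')$ to $x$ if $t\le1/2$, and to $x'$ otherwise.

**Theorem 2 (Exact Price of the Margin).** Fix $c\in(0,1]$ and $p\in[1,\infty]$.

1. For any plan between domains of margin $\gamma$, the laws of $(A_t^c(X,X'),Y)$ form a path of margin $c\gamma$ and length at most $\Lambda(c)\|X-X'\|_{L^p}$. For an optimal plan, and in particular an exact one, this bound equals $\Lambda(c)W_p(\mu_0,\mu_1)$.
2. In Example 1, every path of margin $c\gamma$, in any dimension, has length at least $\Lambda(c)W_p(\mu_0,\mu_1)$.

The lower bound allows paths designed with full knowledge of the labels. The upper bound uses one formula for all datasets, labelings and values of $p$. Keeping half the margin costs about 13% in length, and keeping all of it costs about 57%.

**Remarks on Generality.** Part 3 of Lemma 1 applies to any label set, any loss, and any network with a linear first layer. After this layer is composed with the stated map, the source or target network has exactly its original loss on the generated domain. Since $\Lambda(c)=1+O(c^2)$, a path of length $(1+\epsilon)W_p$ can be followed by the same architecture, with first-layer weights larger by a factor $O(\epsilon^{-1/2})$. Theorem 1 rules out any such statement at $\epsilon=0$.

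**Comparison with the Leapfrog Lemma.** For $c=1$, Definition 3 is the classical motion that changes all pairwise distances monotonically (Alexander, 1985; Bezdek and Connelly, 2002), and we borrow it from there. Our contributions are its effect on classifiers, the family $c<1$, and the optimality of each member.

### 3.3 Optimal Dimension of a Learnable Path

One might hope that a nonlinear or learned interpolation could avoid doubling the dimension.

**Definition 4 (Label-Free Generator).** A generator in dimension $m\ge d$ is a map $F(t,x,x';\Pi)\in\mathbb R^m$, where $t\in[0,1]$, $x,x'\in\mathbb B^d$, and $\Pi$ is a probability measure on $\mathbb B^d\times\mathbb B^d$. It is jointly continuous, using the weak topology for $\Pi$, and satisfies
$$F(0,x,x';\Pi)=x,\qquad F(1,x,x';\Pi)=x'.$$
Given a plan, it generates $Z_t=F(t,X,X';\Pi)$, where $\Pi$ is the law of $(X,X')$.

Through $\Pi$, the generator may depend on all of the unlabeled data.

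**Theorem 3 (The Dimension Must Double).** Let $F$ be a label-free generator in dimension $m<2d$. There is an exact plan on at most six pairs, between balanced domains of margin $1/40$, such that for some $t$
$$\mathbb E[Z_t\mid Y=1]=\mathbb E[Z_t\mid Y=-1].$$
At this time no affine classifier separates the classes, and none beats the zero classifier under any convex margin loss.

By Theorem 2, dimension $2d$ suffices, so the threshold is exact. The lower bound also covers randomized generators with continuous conditional mean, by applying it to that mean.

**Comparison with Earlier Dimension Bounds.** Belk and Connelly (2007) and Cheng et al. (2011) showed that $2d$ dimensions can be necessary to change all distances monotonically. Theorem 3 allows arbitrary distortion of distances, asks only for separability, and uses only optimal plans. Its tool is the Borsuk–Ulam theorem, which Hatami et al. (2023) applied to the dimension of static large-margin embeddings.

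Access to labels changes the required dimension, although by Theorem 2 it does not improve the length.

**Proposition 2 (Paths That Use Labels).** Consider a plan between domains of margin $\gamma$.

1. A path as in Theorem 2(1) exists in dimension $d+2$, and in dimension $d+1$ when $c=1$.
2. If $d\ge3$ and $p\le2$, there is a path of margin $\gamma$ in dimension $d$ with length at most $\frac\pi2\|X-X'\|_{L^p}+2/\sqrt{d-2}$.
3. In Example 1, every path of positive margin in dimension $d$ has length at least $1/(7\sqrt d)$, however small $W_p(\mu_0,\mu_1)=2\gamma$ is.

Staying in the original feature space therefore rules out any multiplicative guarantee. For $p\le2$, its worst-case additive cost is of order $1/\sqrt d$.

## 4 Gradual Domain Adaptation along Semicircles

### 4.1 Motivations

Pseudo-labels stay correct when each step is shorter than the margin. Along an arc, this condition calls for a number of domains proportional to $\Lambda(c)/c$. The ratio decreases in $c$, so we take $c=1$.

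### 4.2 Proposed Algorithm

**Algorithm 1.** The inputs are encoded source and target samples in $\mathbb B^d$, a source classifier $h_0\in\mathcal H_R$, and an integer $T\ge1$.

1. Compute an OT coupling $\Pi$ of the two samples.
2. For $k=1,\dots,T$, set $\tau_k=\sin^2\frac{\pi k}{2T}$. Form domain $k$ by giving weight $\Pi(x,x')$ to the point
$$\Big((1-\tau_k)x+\tau_kx',\ \sqrt{\tau_k(1-\tau_k)}\,(x-x')\Big).$$
3. Pad the weights of $h_0$ with zeros, run (1), and return $h_T(\cdot,0)$.

Let $\varepsilon$ and $\hat\varepsilon$ denote population and empirical ramp losses. Let $y,y'$ be the true labels of a matched pair, and put
$$\alpha=\hat\varepsilon_{\rm src}(h_0)+\min_{h\in\mathcal H_R}\hat\varepsilon_{\rm tgt}(h)+\Pi(y\ne y').$$

**Corollary 1 (Generalization Bound).** Suppose that matched points are at most $D$ apart and that $T\ge\pi RD$. Then $\hat\varepsilon_{\rm tgt}(h_T)\le4^{T+1}\alpha/3$. For $n$ i.i.d. target points, with probability at least $1-\delta$,
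$$\varepsilon_{\rm tgt}(h_T)\le\frac{4^{T+1}}3\,\alpha+O\Big(\frac{R+1+\sqrt{\log(1/\delta)}}{\sqrt n}\Big).$$

**Comparison with Kumar et al. (2020).** The recursion that produces $4^T$ is theirs, and we do not improve it. Their assumption on the intermediate domains now follows from the endpoints and the plan, and the uniform convergence term is paid only once. When $\alpha=0$, the bound depends on neither $T$ nor the path length. On the three-point Example 1, with $R\ge1/\gamma$ and a zero-loss $h_0$, every $T\ge7R\gamma$ gives error $0$ along the semicircle and error at least $1/4$ along the geodesic.

## 5 Conclusion

The Wasserstein geodesic between two easy domains can pass through an arbitrarily complex one. Keeping a fraction $c$ of the margin costs exactly a factor $\Lambda(c)$ in worst-case length. Doing so with a continuous label-free generator requires exactly $2d$ dimensions. Arc interpolation meets both bounds at once. We have not evaluated it experimentally, and we leave open the dimension needed by label-free generators that depend discontinuously on the data.

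## Appendix A. Proof

### A.1 Proof of Theorem 1

The first coordinate and its negative give margin $\gamma$ on the source and the target respectively. Consider a source point $(\gamma y,\xi)$ and a target point $(-\gamma\tilde y,\tilde\xi)$. If $y=\tilde y$, their distance is $(4\gamma^2+\|\xi-\tilde\xi\|^2)^{1/2}$. Otherwise it is $\|\xi-\tilde\xi\|>2\gamma$. The partner is thus the only target point within distance $2\gamma$, so the plan is exact. Averaging (2) gives the midpoint.

Now let $\gamma=1/10$. In the ball of radius $0.8$ in $\mathbb R^{d-1}$, take a maximal set $V$ with pairwise distances greater than $0.2$. The balls of radius $0.2$ about its points cover the larger ball, so $N=|V|\ge4^{d-1}$. Let $\Xi$ be uniform on $V$. Every labeling $f$ of $V$ gives a midpoint with the same input distribution. By assumption, the class contains an $h$ with $f(\xi)h(0,\xi)\ge1$ on $V$.

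Draw $N$ samples $\xi_i$ and Rademacher signs $\sigma_i$. Choose $f(\xi)$ to be the sign of $S_\xi=\sum_{i:\xi_i=\xi}\sigma_i$. Then
$$\sum_i\sigma_ih(0,\xi_i)\ge\sum_{\xi\in V}|S_\xi|,$$
and the right side is at least the number of points drawn exactly once. This number has mean $N(1-1/N)^{N-1}\ge N/e$. Hence $B/\sqrt N\ge1/e$. ∎

### A.2 Proof of Proposition 1

Write $X_k=(s_k\gamma Y,\Xi)$ with $s_k=1-2k/T$. The three points have $\Xi=-\frac12,0,\frac12$ and masses $\frac14,\frac12,\frac14$. One step changes the value of any $h\in\mathcal H_R$ by at most $2R\gamma/T\le2/5$.

Six of the eight labelings of these points are constant or are thresholds in $\Xi$. Call them *simple*. The other two are $\pm Y$. Since $R>4$, every simple labeling can be fitted with zero loss at every time. If the pseudo-labels at step $k$ are simple, $h_k$ fits them with $|h_k(X_k)|\ge1$, so the next pseudo-labels are the same. Simple labelings therefore persist to the end. Each differs from $Y$ on mass at least $1/4$, so it suffices to show that one occurs.

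Each of $\pm Y$ differs from a simple labeling on mass $1/4$, so the minimum in (1) is always at most $1/4$. Since $\ell(a)\ge1-|a|$,
$$\mathbb E|h_j(X_j)|\ge3/4\qquad(j\ge1). \tag{3}$$
Take $k=\lceil T/2\rceil\ge3$, so that $|s_k|\le1/T$. Suppose that the pseudo-labels at step $k$ are $\pm Y$. Using $\mathbb EY=0$ and $\mathbb E[Y\Xi]=0$, we get
$$\mathbb E|h_{k-1}(X_k)|=\big|\mathbb E[Yh_{k-1}(X_k)]\big|\le R\gamma|s_k|\le1/5 .$$
Then $\mathbb E|h_{k-1}(X_{k-1})|\le3/5$, contradicting (3). ∎

### A.3 Proof of Lemma 1

Write $z=(z^{(1)},z^{(2)})=A_t^c(x,x')$.

*Part 1.* We have $\|\dot z\|=\|\dot\beta\|\,\|x-x'\|/2=\Lambda(c)\|x-x'\|$. If $\|\beta\|=1$, then
$$\|z\|^2=\tfrac{1+\beta_1}2\|x\|^2+\tfrac{1-\beta_1}2\|x'\|^2\le1 .$$
Since $z$ is affine in $\beta$, the bound $\|z\|\le1$ extends to the unit disc, which contains the curve.

Parts 2 and 3 are immediate for $t\in\{0,1\}$, so assume $\beta_2>0$. Define
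$$P=\Big(1,\frac{1-\beta_1}{\beta_2}\Big),\qquad Q=\Big(1,-\frac{1+\beta_1}{\beta_2}\Big).$$
Then
$$x=P_1z^{(1)}+P_2z^{(2)},\qquad x'=Q_1z^{(1)}+Q_2z^{(2)},\qquad\langle P,Q\rangle=\frac{\|\beta\|^2-1}{\beta_2^2}\le0. \tag{4}$$

*Part 2.* Let $u,v$ be the weights of $h,h'$. By (4), $\lambda h(x)+(1-\lambda)h'(x')$ is an affine function of $z$ with weight vector $w=\lambda P\otimes u+(1-\lambda)Q\otimes v$. As $\langle P,Q\rangle\le0$ and $\langle u,v\rangle\ge-R^2$,
$$\begin{aligned}\|w\|^2&=\lambda^2\|P\|^2\|u\|^2+(1-\lambda)^2\|Q\|^2\|v\|^2+2\lambda(1-\lambda)\langle P,Q\rangle\langle u,v\rangle\\&\le R^2\|\lambda P-(1-\lambda)Q\|^2 .\end{aligned}$$
The vector $\lambda P-(1-\lambda)Q$ has first coordinate $2\lambda-1$ and inner product $1$ with $\beta$. These two properties determine it.

Let $\nu$ be the outward unit normal of the curve at $\beta$. Every tangent line of the curve touches the circle of radius $c$, so $\langle\nu,\beta\rangle=c$. The normal turns from $(c,\sqrt{1-c^2})$ to $(-c,\sqrt{1-c^2})$, so $|\nu_1|\le c$. Choose $\lambda=(1+\nu_1/c)/2\in[0,1]$. Then $\lambda P-(1-\lambda)Q=\nu/c$, and hence $\|w\|\le R/c$.

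*Part 3.* The curve is a concave graph through $(1,0)$ and $(0,c)$. For $t\le1/2$ this gives $\beta_2\ge c(1-\beta_1)$, so $\|P\|^2\le1+c^{-2}$. The first map in (4) has norm $\|P\|$. The case $t>1/2$ is symmetric, using $Q$. ∎

### A.4 Proof of Theorem 2

*Part 1.* The length bound follows from Lemma 1(1). Apply Lemma 1(2) to classifiers $h,h'\in\mathcal H_1$ that witness the two margins. The resulting $g$ satisfies $Yg(A_t^c(X,X'))\ge\gamma$, and $cg\in\mathcal H_1$.

*Part 2.* Put $M_t=\mathbb E_{\mu_t}[YX]/\gamma$. Then $M_0=e_1$, $M_1=-e_1$, and $\gamma\|M_t-M_s\|\le W_p(\mu_t,\mu_s)$. If $h=\langle w,\cdot\rangle+b$ witnesses the margin of $\mu_t$, then $\mathbb EY=0$ gives
$$c\gamma\le\mathbb E[Yh(X)]=\gamma\langle w,M_t\rangle .$$
Thus $\|M_t\|\ge c$. It remains to show that $M$ has length at least $2\Lambda(c)$.

We may assume that this length is finite, and parametrize $M$ by arc length. Write $M=r\theta$ with $\|\theta\|=1$, and let $r_0=\min r\in[c,1]$. By Cauchy–Schwarz,
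$$\|\dot M\|=\big(\dot r^2+r^2\|\dot\theta\|^2\big)^{1/2}\ge\sqrt{1-r_0^2/r^2}\,|\dot r|+r_0\|\dot\theta\| .$$
The radius travels from $1$ to $r_0$ and back, while $\theta$ joins antipodal points. So the length is at least
$$2\int_{r_0}^1\sqrt{1-r_0^2/r^2}\,dr+\pi r_0=2\sqrt{1-r_0^2}-2r_0\arccos r_0+\pi r_0=2\Lambda(r_0).$$
Since $\Lambda'=\arcsin\ge0$, this is at least $2\Lambda(c)$. ∎

### A.5 Proof of Theorem 3

We build a continuous family of plans indexed by a source direction $u$ and a target direction $v$. Negating both directions will swap the labels and leave the unlabeled data unchanged.

**The plans.** Let $J_1$ rotate consecutive pairs among the first $2\lfloor d/2\rfloor$ coordinates by a right angle, and send any remaining coordinate to zero. Define $J_2$ in the same way on the last $2\lfloor d/2\rfloor$ coordinates. Then $\langle J_iu,u\rangle=0$, and for $u\neq0$ at least one $J_iu$ is nonzero.

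Set $\gamma=1/40$. For unit vectors $u,v$, let $s=\|u+v\|$ and define the weights
$$\omega_0=(s-2\gamma)_+,\qquad\omega_i=(3\gamma-s)_+\|J_iu\|\quad(i=1,2).$$
Their sum $\omega$ is positive. For each index of positive weight, define
$$\xi_0=x_0=x_0'=\frac{u+v}s,\qquad\xi_i=\frac i3\,\frac{J_iu}{\|J_iu\|},\quad x_i=\xi_i+3\gamma u,\quad x_i'=\xi_i+3\gamma v\quad(i=1,2).$$
The plan gives mass $\omega_i/(2\omega)$ to each of $(x_i,x_i',+1)$ and $(-x_i,-x_i',-1)$. Its classes are balanced, and its points lie in $\mathbb B^d$.

**Margins.** If $\omega_0>0$, then $\langle u,x_0\rangle=\langle v,x_0'\rangle=s/2>\gamma$. If $\omega_i>0$ for $i\in\{1,2\}$, then $s<3\gamma$, and
$$\langle u,x_i\rangle=3\gamma,\qquad\langle v,x_i'\rangle=3\gamma+\langle u+v,\xi_i\rangle\ge3\gamma-\tfrac23s\ge\gamma .$$
So $u$ and $v$ witness margin $\gamma$ on the source and the target.

**Exactness.** The points $\pm\xi_i$ are at least $1/3$ apart, since the three radii are $1$, $1/3$ and $2/3$. Partners are therefore at most $6\gamma$ apart, whereas other source–target pairs are at least $1/3-6\gamma>6\gamma$ apart. The plan is exact.

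**An odd map.** Each point depends continuously on $(u,v)$ wherever its weight is positive, so the plan is weakly continuous in $(u,v)$. Replacing $(u,v)$ by $(-u,-v)$ preserves the weights and negates every $x_i$ and $x_i'$. It thus preserves the unlabeled law $\Pi_{u,v}$ and swaps the labels. As $F$ is continuous on a compact space,
$$G(t,u,v)=\mathbb E\big[Y\,F(t,X,X';\Pi_{u,v})\big]\in\mathbb R^m$$
is continuous and odd in $(u,v)$. The margins give
$$\langle G(0,u,v),u\rangle\ge\gamma,\qquad\langle G(1,u,v),v\rangle\ge\gamma. \tag{5}$$

Extend $G$ to $t\in[-1,2]$ by interpolating linearly to $G(-1,u,v)=u$ and $G(2,u,v)=v$. By (5), the extension has no zero with $t\notin(0,1)$. For $\phi\in[0,\pi/2]$, put
$$\widetilde G(u\cos\phi,\,v\sin\phi)=G(-1+6\phi/\pi,\,u,\,v).$$
The right side is independent of $v$ at $\phi=0$, and of $u$ at $\phi=\pi/2$. Hence $\widetilde G$ is a well-defined continuous odd map from the sphere $S^{2d-1}$ to $\mathbb R^m$.

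The Borsuk–Ulam theorem states that a continuous odd map $S^k\to\mathbb R^m$ has a zero whenever $m\le k$ (Matoušek, 2003). So $\mathbb E[YZ_t]=0$ for some $(u,v)$ and some $t\in(0,1)$. The classes are balanced, so their means coincide, and $\mathbb E[Yh(Z_t)]=0$ for every affine $h$. This excludes separation, and Jensen's inequality gives the claim about convex losses. ∎

### A.6 Proof of Proposition 2

Let $u,v$ be the weights of classifiers that witness the endpoint margins.

*Part 1.* In the proof of Lemma 1, the second block of $w$ lies in $\operatorname{span}(u,v)$. For $c=1$ we have $\lambda=(1+\beta_1)/2$, and this block equals $\frac{\beta_2}2(u-v)$. Project $z^{(2)}$ orthogonally onto $\operatorname{span}(u,v)$, or onto $\operatorname{span}(u-v)$ when $c=1$. This preserves the endpoints and the classifier values, and it increases no norm or distance.

*Part 2.* Averaging over an orthonormal basis of $\{u,v\}^\perp$ gives a unit vector $a\perp u,v$ with
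$$\mathbb E\langle a,X\rangle^2+\mathbb E\langle a,X'\rangle^2\le\frac2{d-2}.$$
First shrink the $a$-component of the source to zero. Then apply Part 1 with $c=1$ in $a^\perp$, using $a$ as the extra direction. Finally, restore the $a$-component of the target. The first and last stages preserve the margins, and their total length is at most $2/\sqrt{d-2}$.

*Part 3.* Let the path have margin $\gamma'>0$. Let $I_\pm$ be the set of times at which this margin has a witness with $\pm w_1\ge0$. Every witness has $|b|\le1$, because both classes occur in the unit ball. The condition $\mathbb E(\gamma'-Yh(X))_+=0$ passes to limits, so both sets are closed. They cover $[0,1]$. They are nonempty, since every witness has $w_1>0$ at time $0$ and $w_1<0$ at time $1$, as one sees from $\mathbb E[Yh(X)]>0$.

Hence some time $t$ lies in both sets. A convex combination of two witnesses then has $w_1=0$. After rescaling, we obtain a separator $h$ of $\mu_t$ with $w=(0,\bar w)$ and $\|\bar w\|=1$.

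The function $(-yh(x))_+$ is $1$-Lipschitz in $x$ and vanishes $\mu_t$-almost surely. Under either endpoint, its mean is
$$\tfrac12b_++\tfrac12\mathbb E\big[(-\langle\bar w,\Xi\rangle-b)_+\mid Y=1\big]\ge\tfrac12\mathbb E\big[(-\langle\bar w,\Xi\rangle)_+\mid Y=1\big]=\tfrac18\mathbb E|U|,$$
where $U$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. We have $\mathbb EU^2=1/(d-1)$ and $\mathbb EU^4\le3/(d-1)^2$, so Hölder's inequality gives $\mathbb E|U|\ge1/\sqrt{3(d-1)}$. The length is therefore at least
$$W_1(\mu_0,\mu_t)+W_1(\mu_t,\mu_1)\ge\frac1{4\sqrt{3(d-1)}}\ge\frac1{7\sqrt d}.\qquad∎$$

### A.7 Proof of Corollary 1

Domain $k$ consists of the points $z_k=A^1_{k/T}(x,x')$. Label each pair by $y'$, and let $L_k$ be the resulting ramp loss on domain $k$. Then $L_T=\hat\varepsilon_{\rm tgt}$ and
$$L_0(h_0)\le\hat\varepsilon_{\rm src}(h_0)+\Pi(y\ne y')\le\alpha.$$

Apply Lemma 1(2) to $h_0$ and a minimizer of $\hat\varepsilon_{\rm tgt}$. The ramp loss is monotone and nonnegative, so its value at a convex combination of two numbers is at most the sum of its values at those numbers. Thus $\min_{\mathcal H_R}L_k\le\alpha$ for every $k$.

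By Lemma 1(1), one step changes any $h\in\mathcal H_R$ by at most $\pi RD/(2T)\le1/2$. A wrong pseudo-label at step $k$ therefore forces $y'h_{k-1}(z_{k-1})\le1/2$. So the wrongly labeled mass $q_k$ is at most $2L_{k-1}(h_{k-1})$. The objective in (1) differs from $L_k$ by at most $q_k$, which gives
$$L_k(h_k)\le\alpha+2q_k\le\alpha+4L_{k-1}(h_{k-1}).$$
Iterating yields $L_T(h_T)\le4^{T+1}\alpha/3$.

Clipping the bias to $[-R-1,R+1]$ changes no ramp loss on the unit ball, and the clipped class has Rademacher complexity at most $(2R+1)/\sqrt n$. The standard bound for a $1$-Lipschitz loss with values in $[0,1]$ (Bartlett and Mendelson, 2002) gives
$$\sup_{h\in\mathcal H_R}\big(\varepsilon_{\rm tgt}(h)-\hat\varepsilon_{\rm tgt}(h)\big)=O\Big(\frac{R+1+\sqrt{\log(1/\delta)}}{\sqrt n}\Big)$$
with probability at least $1-\delta$. ∎
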